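\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\dup}{\delta_\uparrow}
\newcommand{\ddo}{\delta_\downarrow}
\newcommand{\Fup}{F_\uparrow}
\newcommand{\Fdo}{F_\downarrow}
\newcommand{\dmin}{\delta_{\mathrm{min}}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Timing Verification of Digital Circuits Is Undecidable for Every Involution Channel Generated by Scalar Lipschitz ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Involution channels, and the thresholded mode-switched ODEs that generate them, were introduced because pure and inertial delays mispredict which glitches a circuit can filter. One of the hopes attached to these faithful models is the formal verification of circuits with feedback. For inertial delays, this task is decidable by means of timed automata. It is hence natural to ask whether some sufficiently simple involution channel retains decidability.

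In this paper, we give a negative answer for every channel that consists of a positive pure delay, two scalar autonomous Lipschitz ODEs that drive the voltage to the two rails, and a threshold. Identical copies of any such channel, together with zero-time Boolean gates with at most three inputs, simulate every two-counter machine. It is therefore undecidable whether a circuit at rest ever responds to a single input transition. The key is that every such channel yields a metastable circuit that multiplies the length of arbitrarily long pulses by a constant, with bounded absolute error. We also show that undecidability persists under adversarial threshold noise if two suitably spaced nominal thresholds are available, whereas the noise margin of a circuit of exp-channels with rational parameters can be computed to any precision.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

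A \emph{digitized hybrid gate} has binary inputs, a binary output, and an analog interior: The delayed inputs select an ordinary differential equation (ODE), and the output reports whether the solution lies above a threshold. In the simplest case, there is a single voltage, which one ODE pulls up and another one pulls down. Ferdowsi, F\"ugger, Nowak, Schmid, and Drmota~\cite{FFNSD24} studied the continuity of such gates, and showed that their circuits have unique executions if all pure delays are positive. These executions can be simulated transition by transition.

In this paper, we ask whether they can also be verified, i.e., whether an algorithm can tell what a circuit will do at all future times. We consider what is arguably the simplest instance of this task: \emph{A circuit is at rest, and its only input makes one rising transition. Will its output ever switch?}

\paragraph*{Faithfulness and verification}
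For circuits with bounded inertial delays, such questions are decidable. Maler and Pnueli~\cite{MP95} translated these circuits into timed automata, which have a finite quotient~\cite{AD94}. Pure and inertial delays are not \emph{faithful}, however. The usual test is \emph{short-pulse filtration} (SPF), where a circuit must map the zero signal to itself, respond to some input pulse, and never answer an input pulse with a short output pulse. Physical circuits solve SPF, but metastability prevents them from doing so in bounded time~\cite{Mar81,FNS16}. F\"ugger, Nowak, and Schmid~\cite{FNS16} proved that every bounded single-history delay model contradicts one of these two facts.

The \emph{involution delay model} (IDM)~\cite{FNNS20} agrees with both. It consists of zero-time Boolean gates and channels whose delay $\dup(T)$ resp.\ $\ddo(T)$ depends on the time $T$ since the previous output transition, subject to $-\dup(-\ddo(T))=T$. Gates with a single voltage lead to channels of this kind. Verification has been a declared aim of this line of research. It motivated the noisy variant of the IDM in~\cite{FMNNS18}, and Eigner, Ferdowsi, and Schmid~\cite{EFS26} recently developed a symbolic execution framework for circuits of hybrid gates, including ones with feedback loops. To the best of our knowledge, it was not known for any involution channel whether verification is decidable.

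Undecidability is of course common for hybrid systems~\cite{HKPV98,AMP95} and analog neural networks~\cite{SS95}. The result closest to ours is due to Maass~\cite{Maa96}, who simulated Turing machines by spiking neurons, storing data in the phase differences of oscillators. These constructions rely on dynamics with exactly linear pieces and on chosen rates or weights, so that they can carry out exact arithmetic. They leave open the possibility that matters for a designer of delay models, namely, that \emph{some} well-chosen channel is both faithful and decidable. To exclude it, one has to compute with a channel that somebody else has chosen, without any parameter to tune and without any linear piece to rely on. One also has to cope with glitches, since these models cannot remove them in bounded time.

Our construction uses metastability as its memory. While two identical subcircuits are driven by a common clock, the difference of their states decays exponentially. When they are cross-coupled instead, it grows exponentially, until the metastable oscillation resolves. The resolution time is therefore a linear function of the driving time, up to a bounded error, however nonlinear the channel is. The underlying effects are well known to circuit designers: The logarithmic resolution time of a latch is used in time difference amplifiers~\cite{Abas02}, history-dependent delays make the events in a ring bunch together~\cite{WGG02}, and even inverter rings exhibit transient oscillations~\cite{VD10}. We prove that they can be combined into a reliable memory for every channel.

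\paragraph*{Detailed contributions}
A \emph{first-order channel} consists of a positive pure delay, two scalar autonomous Lipschitz ODEs that drive the voltage to the upper resp.\ lower rail, and a threshold (Definition~\ref{def:channel}). This class contains the exp-channels and, more generally, all strictly causal involution channels for which $\log\dup'$ and $\log\ddo'$ are Lipschitz continuous on $[-\dmin,\infty)$, where $\dmin$ is the pure delay.
\begin{enumerate}
\item[(1)] From any first-order channel, we build a \emph{pulse stretcher}, which turns every sufficiently long pulse of length $\ell$ into one of length $\mu\ell+O(1)$, for some constant $\mu>1$. It tolerates arbitrary glitches within a bounded distance of the ends of the pulse (Theorem~\ref{thm:stretcher}).

\item[(2)] We prove that identical copies of any first-order channel, together with zero-time Boolean gates with at most three inputs, simulate every two-counter machine (Theorem~\ref{thm:main}). The above question is hence undecidable for each of these channels, and response times admit no computable bound (Corollary~\ref{cor:main}).

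\item[(3)] We show that undecidability persists under adversarial threshold noise of amplitude $\eta$, provided the channel is available with two nominal thresholds at distance $2\eta$ (Theorem~\ref{thm:noise}). On the positive side, the noise margin of a circuit of exp-channels with rational parameters is computable to any precision (Theorem~\ref{thm:margin}).
\end{enumerate}
The negative results concern unbounded time and exactly matched channels, which is how a digital model treats instances of the same cell. They limit what a tool can decide about the model, and do not suggest that a physical circuit has unbounded memory.

\paragraph*{Paper organization}
Section~\ref{sec:model} introduces our channels and circuits. Section~\ref{sec:clock} provides a clock, which is used in Section~\ref{sec:stretcher} for the pulse stretcher. Section~\ref{sec:machines} contains the simulation of counter machines, and Section~\ref{sec:noise} deals with noise. We conclude in Section~\ref{sec:conclusions}.

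\section{First-Order Channels and Their Circuits}
\label{sec:model}

In this section, we specialize the model of~\cite{FFNSD24} to gates with one state variable and two modes, and collect the few properties of such gates that our proofs need.

\subsection{Channels, gates, and circuits}

A \emph{signal} is a right-continuous function $\mathbb{R}\to\{0,1\}$ with finitely many transitions in every bounded interval. The \emph{step} is the signal whose only transition is a rising one at time $0$.

\begin{dfn}[First-order channel]\label{def:channel}
A first-order channel $\ch$ consists of a pure delay $\dmin>0$, a threshold $\xi\in(0,1)$, and Lipschitz continuous functions $\Fup,\Fdo:[0,1]\to\mathbb{R}$ with
\[
\Fup>0 \text{ on } [0,1),\quad \Fup(1)=0,\qquad
\Fdo<0 \text{ on } (0,1],\quad \Fdo(0)=0 .
\]
A \emph{$\ch$-gate} applies a Boolean function to its input signals, which results in a signal $u$ called its \emph{drive}. Its \emph{voltage} $x$ is continuous and follows the \emph{mode} $x'=\Fup(x)$ while $u(t-\dmin)=1$, and the mode $x'=\Fdo(x)$ while $u(t-\dmin)=0$. Its \emph{output} is the signal that is $1$ where $x>\xi$ and $0$ where $x<\xi$.
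\end{dfn}

The times with $x=\xi$ are isolated, so right-continuity determines the output there. An \emph{exp-channel} has $\Fup(x)=(1-x)/\tau$ and $\Fdo(x)=-x/\tau$ for some $\tau>0$.

A \emph{$\ch$-circuit} is a finite network of $\ch$-gates, possibly with feedback, with one input port $I$ and one output gate $O$. We use the same letter for a gate and its output. Every circuit comes with a \emph{rest state}: For $t<0$, we have $I=0$, and the drive, voltage, and output of each gate are constant and equal. By induction over intervals of length $\dmin$, the input signal determines a unique execution.

Let $\varphi^\uparrow_t$ and $\varphi^\downarrow_t$ be the flows of the two modes. The \emph{delay functions} of $\ch$ are defined for $T\ge-\dmin$ by
\begin{equation}\label{eq:delay}
\dup(T)=\dmin+\int_{\varphi^\downarrow_{T+\dmin}(\xi)}^{\xi}\frac{dz}{\Fup(z)},
\qquad
\ddo(T)=\dmin+\int_{\xi}^{\varphi^\uparrow_{T+\dmin}(\xi)}\frac{dz}{|\Fdo(z)|}.
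\end{equation}
This is the analog channel model underlying the IDM~\cite{FNNS20}, where the values for $T<-\dmin$ follow from the involution property. A $\ch$-gate is thus a zero-time Boolean gate followed by an involution channel. The IDM also demands concave delay functions, which we will not need.

Conversely, consider a strictly causal involution channel for which $\log\dup'$ and $\log\ddo'$ are Lipschitz continuous on $[-\dmin,\infty)$. Let $s=\dup'(-\dmin)$, which equals $1/\ddo'(-\dmin)$ by the involution property. Put the threshold at $0$, and define, for $T\ge-\dmin$,
\begin{align*}
(\Fup,\Fdo)&=\bigl(1,-\dup'(T)\bigr) &&\text{at } x=\dmin-\dup(T),\\
(\Fup,\Fdo)&=\bigl(s\ddo'(T),-s\bigr) &&\text{at } x=s\bigl(\ddo(T)-\dmin\bigr).
\end{align*}
The slopes of these functions are $0$, $\dup''/\dup'$, or $\ddo''/\ddo'$, and hence bounded. Rescaling the voltage range to $[0,1]$ gives a first-order channel with the given delay functions.

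\subsection{Basic properties}

From now on, we fix a first-order channel $\ch$ and a common Lipschitz constant $K$ of $\Fup$ and $\Fdo$. Unless indicated by a subscript, the constants in $O(\cdot)$ and $\asymp$ (equality up to positive constant factors) depend on $\ch$ only.

\begin{lem}\label{lem:delay}
Both delay functions are bounded and take the value $\dmin$ at $-\dmin$. Their derivatives are positive, have Lipschitz continuous logarithms, and tend to $0$ for $T\to\infty$.
\end{lem}
\begin{proof}
By symmetry, it suffices to consider $\dup$. It is bounded because $\Fup$ has a positive minimum on $[0,\xi]$. With $z=\varphi^\downarrow_{T+\dmin}(\xi)\in(0,\xi]$, we have $\dup'(T)=|\Fdo(z)|/\Fup(z)>0$. Since $dz/dT=\Fdo(z)$, the derivative of $\log\dup'$ is $\Fdo'(z)-\Fup'(z)\Fdo(z)/\Fup(z)$ almost everywhere, which is bounded. Finally, an integrable function with a Lipschitz continuous logarithm tends to $0$.
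\end{proof}

We fix some $D>\max\{\dup(\infty),\ddo(\infty)\}$. By~\eqref{eq:delay},
\begin{equation}\label{eq:D}
\varphi^\downarrow_{D-\dmin}(1)<\xi<\varphi^\uparrow_{D-\dmin}(0).
\end{equation}

\begin{lem}[Comparison]\label{lem:compare}
Let $x,y$ be the voltages of two $\ch$-gates with drives $u,v$, and let $s\le t$ and $J=[s-\dmin,t-\dmin]$.
\begin{enumerate}
\item[(a)] If $u\ge v$ on $J$ and $x(s)\ge y(s)$, then $x(t)-y(t)\ge e^{-K(t-s)}(x(s)-y(s))$.
\item[(b)] If $u$ and $v$ differ on a subset of $J$ of measure $m$, then $|x(t)-y(t)|\le e^{K(t-s)}(|x(s)-y(s)|+Km)$.
\item[(c)] If $x(s)=y(t)=\xi$ and both gates stay in one and the same mode during $[s,t]$, then $|x(s)-y(s)|\asymp t-s$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $0\le\Fup-\Fdo\le K$, (a) and (b) follow from Gr\"onwall's inequality. In (c), $y$ moves towards $\xi$ at a speed that is bounded from above and away from $0$.
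\end{proof}

\begin{lem}[Bounded delay]\label{lem:bounded}
There is some $\gamma>0$ such that the output of a $\ch$-gate has the value $v$ at time $t$ whenever its drive equals $v$ on $[t-D,t-\dmin]$, except on a set of measure at most $\gamma$.
\end{lem}
\begin{proof}
Without exceptions, this is~\eqref{eq:D}. Since these inequalities are strict, Lemma~\ref{lem:compare}(b) allows for a small exceptional set.
\end{proof}

The following rule is the single-history description of the channel. It also holds with rising and falling transitions exchanged, and with $p=-\infty$ for a gate at rest.

\begin{lem}[Edge rule]\label{lem:edge}
Let the output of a $\ch$-gate fall at time $p$, and let its drive be $0$ on $[p-\dmin,t)$ and $1$ on $[t,t')$, where $p-\dmin<t<t'\le\infty$. Put $p'=t+\dup(t-p)$. If $p'<t'+\dmin$, then the next output transition occurs at time $p'$. If $p'\ge t'+\dmin$ and the drive is $0$ from $t'$ on, then $p'$ is \emph{canceled}, i.e., the output remains $0$.
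\end{lem}
\begin{proof}
At time $t+\dmin$, the voltage is $\varphi^\downarrow_{t-p+\dmin}(\xi)$. It then increases until time $t'+\dmin$, and by~\eqref{eq:delay} it needs until time $p'$ to reach $\xi$.
\end{proof}

\section{Ring Oscillators}
\label{sec:clock}

In this section, we show that some inverter ring has a stable periodic regime, whatever the channel is. We write $\delta_m=\dup$ for odd $m$ and $\delta_m=\ddo$ for even $m$, and $\sigma=\dup+\ddo$.

\begin{lem}\label{lem:n}
There is an odd number $n=2k+1\ge3$ such that
\begin{enumerate}
\item[(a)] $n\dmin\ge2D$, and $\sigma'(T)\le1/2$ for all $T\ge n\dmin-D$,
\item[(b)] the largest solution $T^*$ of $T=k\sigma(T)$ satisfies $(n-1)\sigma'(T^*)<1$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:delay}, (a) holds for all large $k$. As $\sigma$ is positive and bounded, $T=k\sigma(T)$ has a largest solution $T^{(k)}>0$, and $T^{(k+1)}>T^{(k)}$. Hence
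\[
T^{(k+1)}\ge(k+1)\sigma(T^{(k)})\ge T^{(k)}+2\dmin .
\]
Since $\log\sigma'$ is Lipschitz continuous, $\sigma'(T^{(k)})$ is at most a constant times the integral of $\sigma'$ over $[T^{(k)},T^{(k)}+2\dmin]$. These intervals do not overlap, so $\sum_k\sigma'(T^{(k)})<\infty$. Consequently, $2k\sigma'(T^{(k)})<1$ for infinitely many $k$.
\end{proof}

We fix such an $n$ and put $h=\sigma(T^*)/2$. The next lemma shows that summable perturbations of the periodic regime have summable effects.

\begin{lem}[Stability]\label{lem:stability}
There is some $\eps_0>0$ with the following property. Let $(S_m)$ be a finite or infinite sequence, all of whose terms except the first $n-1$ satisfy
\[
S_m=\sum_{j=1}^{n-1}\delta_{m-j}(S_{m-j})+\psi_m .
\]
Let $A$ be the sum of all $|\psi_m|$ and of the first $n-1$ values $|S_m-T^*|$. If $A\le\eps_0$, then $\sum_m|S_m-T^*|=O(A)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:n}(b), there are $\chi<1$ and $r>0$ such that $\dup',\ddo'\le\chi/(n-1)$ within distance $r$ of $T^*$. Put $\eps_0=(1-\chi)r$, and note that $T^*=\sum_{j=1}^{n-1}\delta_{m-j}(T^*)$. If all terms before $S_m$ are within distance $r$ of $T^*$, then
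\[
|S_m-T^*|\le\frac{\chi}{n-1}\sum_{j=1}^{n-1}|S_{m-j}-T^*|+|\psi_m| .
\]
Adding up these inequalities shows that $\Sigma=\sum_{j\le m}|S_j-T^*|$ satisfies $\Sigma\le\chi\Sigma+A$. Thus $\Sigma\le A/(1-\chi)\le r$, and the claim follows by induction on $m$.
\end{proof}

The \emph{clock} consists of $\ch$-gates $R_1,\dots,R_n$ with voltages $r_1,\dots,r_n$. Stage indices are taken modulo $n$, and $m\equiv i$ means congruence modulo $n$. The drive of $R_1$ is $I\wedge\neg R_n$, and the drive of every other $R_i$ is $\neg R_{i-1}$. At rest, $R_1,R_2,\dots,R_n$ have the values $0,1,\dots,0$. We assume from now on that $I$ is the step, so that all stages are inverters for $t\ge0$.

A single transition then travels around the ring. Its $m$-th occurrence is at the stage $i\equiv m$, and is rising for odd $m$. By the edge rule, it happens at time
\begin{equation}\label{eq:clock}
t_m=t_{m-1}+\delta_m(T_m),
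\end{equation}
where $t_0=0$, $T_m=\infty$ for $m\le n$, and $T_m=t_{m-1}-t_{m-n}$ for $m>n$. In particular, $\dmin<t_m-t_{m-1}<D$.

\begin{lem}[Clock]\label{lem:clock}
We have $\sum_{m>n}|T_m-T^*|<\infty$ and $t_m=mh+O(1)$. Moreover, there are $\theta,c_0>0$ such that the mode of $R_i$ is constant on $(t_m-\theta,t_m+\theta)$ for $m\equiv i$, $m\ge1$, and
\begin{equation}\label{eq:transversal}
|r_i(t)-\xi|\ge c_0\min\Bigl\{\theta,\ \min_{m\equiv i,\,m\ge1}|t-t_m|\Bigr\}\quad\text{for all } t .
\end{equation}
\end{lem}
\begin{proof}
For $m>n$, \eqref{eq:clock} gives $T_m=\sum_{j=1}^{n-1}\delta_{m-j}(T_{m-j})$. Since $n-1$ is even, it follows that $T_{m+1}-T_m=\delta_m(T_m)-\delta_m(T_{m-n+1})$. By induction, the sequence $(T_m)$ is hence nonincreasing and bounded from below by $T^*$. Its limit solves $T=k\sigma(T)$ and thus equals $T^*$. Applying Lemma~\ref{lem:stability} to a tail of the sequence proves the first claim, and summing~\eqref{eq:clock} proves the second.

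The mode switches of $R_i$ next to $t_m$ occur at $t_{m-1}+\dmin$ and $t_{m+n-1}+\dmin$. We can therefore take $\theta=\min\{\dmin,\dup(0)-\dmin,\ddo(0)-\dmin\}$. Within distance $\theta$ of $t_m$, the speed of $r_i$ is bounded away from $0$. Between consecutive crossings, $|r_i-\xi|$ first increases and then decreases, and before the first crossing it is nonincreasing. This proves~\eqref{eq:transversal}.
\end{proof}

\section{A Pulse Stretcher}
\label{sec:stretcher}

In this section, we construct the memory element of our simulation. Since we cannot avoid glitches, we work with pulses whose ends are left unspecified.

\begin{dfn}[Blurred pulse]
A signal is a \emph{$w$-blurred pulse $[a,b]$} from time $s\le a$ on, if it is $1$ on $[a+w,b-w]$ and $0$ at all times $t\ge s$ outside $[a-w,b+w]$.
\end{dfn}

\subsection{Construction}

A \emph{stretcher} with input $P$ consists of $\ch$-gates $X_i,Y_i$ with voltages $x_i,y_i$, for $1\le i\le n$, which have the following drives:
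\begin{center}
\begin{tabular}{lcc}
\hline
 & drive of $X_i$ & drive of $Y_i$\\
\hline
while $P=1$ & $\neg R_{i-1}$ & $\neg R_{i-1}$\\
while $P=0$ & $\neg Y_{i-1}$ & $\neg X_{i-1}$\\
\hline
\end{tabular}
\end{center}
Its output $\St(P)$ is another $\ch$-gate, whose drive is $1$ exactly when $X_1=Y_1$. At rest, $P=\St(P)=0$, $X_i=1$, and $Y_i=0$.

For $P=1$, the gates $X_i$ and $Y_i$ are copies of $R_i$. For $P=0$, since $n$ is odd, they form a single ring of $2n$ inverters
\[
X_1\to Y_2\to X_3\to\dots\to X_n\to Y_1\to X_2\to\dots\to Y_n\to X_1 .
\]
The stretcher is \emph{idle} at time $t$ if $P=0$, $X_i=1$, and $Y_i=0$ hold on $[t-D,t)$ for all $i$. By Lemma~\ref{lem:bounded}, its output is then $0$, and it remains idle as long as $P=0$.

The following invariant is the reason why glitches on $P$ cannot erase the stored information.

\begin{lem}\label{lem:order}
For every signal $P$, all $i$, and all $s\le t$,
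\[
x_i(t)-y_i(t)\ge e^{-K(t-s)}\bigl(x_i(s)-y_i(s)\bigr)>0 .
\]
\end{lem}
\begin{proof}
Assume $x_i>y_i$ for all $i$ up to some time. Then $X_{i-1}\ge Y_{i-1}$, so the drive of $X_i$ is at least that of $Y_i$, for both values of $P$. Lemma~\ref{lem:compare}(a) extends the claim by another $\dmin$.
\end{proof}

For the rest of this section, we assume that the stretcher is idle at some time $s\le a$, from which on $P$ is a $w$-blurred pulse $[a,b]$. Herein, $a\ge0$, $w>0$, and $b-a$ is sufficiently large in terms of $w$. We put
\[
\varrho=\bigl(\dup'(T^*)\,\ddo'(T^*)\bigr)^{1/(2n)}\in(0,1),
\qquad
\eps=\varrho^{(b-a)/h},
\]
and measure the distance from the clock by
\[
E(t)=\max_i\ \max_{t-\dmin\le t'\le t}\ \max\bigl\{|x_i(t')-r_i(t')|,\ |y_i(t')-r_i(t')|\bigr\}.
\]

\subsection{Locking to the clock}

\begin{lem}[Locking]\label{lem:lock}
We have $E(t)=O_w(\varrho^{(t-a)/h})$ for $a\le t\le b-w$, and $x_i(b-w)-y_i(b-w)\asymp_w\eps$ for all $i$.
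\end{lem}
\begin{proof}
On $[a+w,b-w]$, the gates $X_i$, $Y_i$, and $R_i$ have the same drive. It switches at the times $t_{m-1}$ with $m\equiv i$, which are at least $n\dmin\ge2D$ apart. Call an index $m>n$ \emph{locked} if $a+w\le t_{m-n-1}$ and $t_{m-1}+D\le b-w$. By Lemma~\ref{lem:clock}, the locked indices range from some $m_0=a/h+O_w(1)$ to $b/h+O_w(1)$.

For a locked $m\equiv i$, Lemma~\ref{lem:bounded} shows that $X_i$ and $Y_i$ answer the switch at $t_{m-1}$ by exactly one transition each, at times $p^X_m,p^Y_m\in(t_{m-1},t_{m-1}+D)$. If $m-n$ is locked as well, then the edge rule gives
\begin{equation}\label{eq:lock}
p_m=t_{m-1}+\delta_m(t_{m-1}-p_{m-n})
\end{equation}
for each of the three sequences $p_m=p^X_m$, $p_m=p^Y_m$, and $p_m=t_m$. The arguments of $\delta_m$ are at least $n\dmin-D$. By Lemma~\ref{lem:n}(a), we get $|p_m-t_m|\le|p_{m-n}-t_{m-n}|/2$, so that $\sum_m|p_m-t_m|=O(1)$.

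By the mean value theorem, \eqref{eq:lock} multiplies the distance of any two of the three sequences by a factor $\delta_m'(\tilde T_m)$. The bound just proved and Lemma~\ref{lem:clock} give $\sum_m|\tilde T_m-T^*|=O(1)$. Since $\log\delta_m'$ is Lipschitz continuous, replacing every $\tilde T_m$ by $T^*$ changes a product of these factors by a bounded factor only. As $m$ and $m-n$ have different parities, the distance at index $m$ is hence $\asymp\varrho^{m-m_0}$ times the distance at the first locked index of the same stage.

These first distances are at most $D$. Moreover, the stretcher is idle at time $\max\{s,a-w\}$, where $x_i-y_i\asymp1$ by~\eqref{eq:D}. By Lemmas~\ref{lem:order} and~\ref{lem:compare}(c), the first distance of $p^X$ and $p^Y$ is thus $\asymp_w1$. Consequently,
\[
|p^X_m-t_m|+|p^Y_m-t_m|=O(\varrho^{m-m_0}),\qquad |p^X_m-p^Y_m|\asymp_w\varrho^{m-m_0}.
\]
Lemma~\ref{lem:compare}(c) translates this into bounds on the voltage differences at the crossing times. Every $t\le b-w$ with $t-a$ large lies at most $O(1)$ after a locked crossing of each stage. Lemmas~\ref{lem:compare}(b) and~\ref{lem:order} carry the bounds forward to $t$. For $t-a=O_w(1)$, the claim is trivial.
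\end{proof}

The next lemma shows that the stretcher emerges from the blurred end of the pulse without any additional transition, and with its information intact.

\begin{lem}[Release]\label{lem:release}
Let $m_1$ be the least index with $t_{m_1-n}\ge b+w+D$. Then $E(t)=O_w(\eps)$ for $b-w\le t\le t_{m_1+n}+D$. For $|m-m_1|\le n$ and $i\equiv m$, both $X_i$ and $Y_i$ make exactly one transition at a time $t_m+O_w(\eps)$, in the same direction as $R_i$, and no other transitions of these gates occur in between. The two transition times $\alpha_m<\beta_m$ satisfy $\beta_m-\alpha_m\asymp_w\eps$.
\end{lem}
\begin{proof}
Whatever the value of $P$, the drives of $X_i$, $Y_i$, and $R_i$ agree when $X_{i-1}=Y_{i-1}=R_{i-1}$. During $[t-\dmin,t]$, they can hence differ only where $|r_{i-1}-\xi|\le E(t)$. By~\eqref{eq:transversal}, this set has measure $O(E(t))$, so Lemma~\ref{lem:compare}(b) gives $E(t+\dmin)=O(E(t))$. Starting from Lemma~\ref{lem:lock} and iterating $O_w(1)$ times proves the first claim.

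As $\eps$ is small, \eqref{eq:transversal} now shows that $X_i$ and $Y_i$ agree with $R_i$ except within $O_w(\eps)$ of the times $t_m$, $m\equiv i$. Likewise, their modes agree with that of $R_i$ except within $O_w(\eps)$ of its mode switches. On $[t_m-\theta/2,t_m+\theta/2]$, all three gates are therefore in the same constant mode, so each crosses the threshold exactly once. Finally, $x_i(\alpha_m)-y_i(\alpha_m)\asymp_w\eps$, where the lower bound follows from Lemmas~\ref{lem:order} and~\ref{lem:lock}. Lemma~\ref{lem:compare}(c) completes the proof.
\end{proof}

\subsection{Resolution of the metastable oscillation}

After the release, two transitions travel around the ring of $2n$ inverters, almost exactly opposite each other. We now determine when one of them catches up with the other. Let $\zeta>1$ be the solution of
\begin{equation}\label{eq:zeta}
\zeta^2=\bigl(1+\dup'(T^*)(1+\zeta^{1-n})\bigr)\bigl(1+\ddo'(T^*)(1+\zeta^{1-n})\bigr).
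\end{equation}
It exists and is unique, since the right-hand side is decreasing and exceeds $1$ at $\zeta=1$. We define
\begin{equation}\label{eq:mu}
\lambda=\frac{\log(1/\varrho)}{\log\zeta}>0,\qquad \mu=1+\lambda .
\end{equation}

\begin{lem}[Resolution]\label{lem:resolve}
There is a time $b'=b+\lambda(b-a)+O_w(1)$ from which on $X_i=1$ and $Y_i=0$ for all $i$. Moreover, there is a constant $w_*\ge D$, independent of $w$, such that the times in $[t_{m_1+1},b'-w_*]$ with $X_1\ne Y_1$ have measure at most $\gamma/2$.
\end{lem}
\begin{proof}
\emph{Step 1: The transitions.} By Lemma~\ref{lem:order}, $X_i$ rises before $Y_i$ and falls after it. Thus $\alpha_m$ belongs to an $X$-gate for odd $m$ and to a $Y$-gate for even $m$, and conversely for $\beta_m$. As $P=0$, the transition $\alpha_{m-1}$ hence drives the gate whose previous transition is $\beta_{m-n}$, and $\beta_{m-1}$ drives the gate whose previous transition is $\alpha_{m-n}$. For $m>m_1$, we accordingly continue both sequences by
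\begin{equation}\label{eq:ab}
\alpha_m=\alpha_{m-1}+\delta_m(\alpha_{m-1}-\beta_{m-n}),\qquad
\beta_m=\beta_{m-1}+\delta_m(\beta_{m-1}-\alpha_{m-n}).
\end{equation}
Put $S_m=\alpha_{m-1}-\beta_{m-n}$ and $e_m=\beta_m-\alpha_m$. We use~\eqref{eq:ab} for $m<N$, where $N\le\infty$ is the first index with $S_N\le-\dmin$. By Lemma~\ref{lem:release}, $N>m_1+n$. The second argument in~\eqref{eq:ab} is $S_m+e_{m-1}+e_{m-n}$, so the mean value theorem yields
\begin{equation}\label{eq:e}
e_m=e_{m-1}+\kappa_m(e_{m-1}+e_{m-n}),\qquad \kappa_m=\delta_m'(\tilde S_m),
\end{equation}
with $0\le\tilde S_m-S_m\le e_{m-1}+e_{m-n}$. In particular, all $e_m$ are positive.

By the edge rule, $\beta_{m-n}$ is canceled exactly if $\beta_{m-n}\ge\alpha_{m-1}+\dmin$, i.e., if $S_m\le-\dmin$. No $\alpha_{m-n}$ is canceled, as the next switch of its drive would occur at $\beta_{m-1}>\alpha_{m-n}$. The actual transitions are therefore the $\alpha_m$ with $m<N$ and the $\beta_m$ with $m<N-n$. If $N$ is finite, then $\alpha_{N-1}$ cancels $\beta_{N-n}$ and is the last transition in the ring. From $b'=\alpha_{N-1}$ on, every output in the ring then equals its drive. Since $X_i$ and $Y_i$ are an odd number of inverters apart, they differ, and Lemma~\ref{lem:order} gives $X_i=1$ and $Y_i=0$.

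\emph{Step 2: A coarse bound.} The increments of both sequences lie between $\dmin$ and $D$, and
\begin{equation}\label{eq:S}
S_m=(\alpha_{m-1}-\alpha_{m-n})-e_{m-n}.
\end{equation}
For $m_1<m<N$, we get $S_m\le nD$ and $e_{m-n}\le nD$, hence also $e_m\le2nD$. So the $\tilde S_m$ are bounded, and $\kappa_m\ge\kappa$ for a constant $\kappa>0$. By~\eqref{eq:e}, $e_m\ge(1+\kappa)e_{m-1}$, which shows that $N$ is finite. From $S_N\le-\dmin$ and~\eqref{eq:S}, we obtain $e_{N-1}\ge e_{N-n}\ge\dmin$. Thus
\begin{equation}\label{eq:coarse}
e_{N-1}\asymp1,\qquad e_m=O\bigl((1+\kappa)^{m-N}\bigr)\quad\text{for } m_1\le m<N .
\end{equation}
We can hence fix a constant $n_1>n$, independent of $w$, such that
\begin{equation}\label{eq:tail}
\sum_{m=m_1}^{N-n_1}e_m\le\tfrac12\min\{\eps_0,\gamma\}.
\end{equation}
Since the $\kappa_m$ are also bounded from above and $\eps$ is small, we have $N-n_1>m_1+n$.

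Put $w_*=n_1D$, so that $b'-w_*\le\alpha_{N-n_1}$. During $[t_{m_1+1},b'-w_*]$, the outputs $X_1$ and $Y_1$ can differ only on intervals $[\alpha_m,\beta_m)$ with $m_1<m\le N-n_1$. So~\eqref{eq:tail} proves the second claim.

\emph{Step 3: The speed of the transitions.} For $m_1+n\le m<N$, equations~\eqref{eq:ab} and~\eqref{eq:S} give
\[
S_m=\sum_{j=1}^{n-1}\delta_{m-j}(S_{m-j})-e_{m-n}.
\]
For $m_1<m<m_1+n$, we have $S_m=T_m+O_w(\eps)$ by Lemma~\ref{lem:release}. These $n-1$ values are arbitrarily close to $T^*$ if $b-a$, and hence $m_1$, is large. By~\eqref{eq:tail}, Lemma~\ref{lem:stability} applies up to the index $N-n_1$. The fewer than $n_1$ remaining terms are bounded, so $\sum_{m_1<m<N}|S_m-T^*|=O(1)$. Summing~\eqref{eq:ab} now yields
\begin{equation}\label{eq:time}
b'=\alpha_{m_1}+(N-m_1)h+O(1)=b+(N-m_1)h+O_w(1).
\end{equation}

\emph{Step 4: The exact growth rate.} Let $\kappa^*_m=\delta_m'(T^*)$ and $s_m=|\log(\kappa_m/\kappa_m^*)|$. By Step~3, \eqref{eq:coarse}, and Lemma~\ref{lem:delay}, $\sum_m s_m=O(1)$. By~\eqref{eq:zeta}, there is a positive sequence $(\omega_m)$ of period $2$ with
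\[
\zeta\,\omega_m=\bigl(1+\kappa^*_m(1+\zeta^{1-n})\bigr)\omega_{m-1}.
\]
Since $\omega_{m-n}=\omega_{m-1}$, the sequence $e^*_m=\eps\,\zeta^{m-m_1}\omega_m$ solves~\eqref{eq:e} with $\kappa^*_m$ in place of $\kappa_m$. All coefficients are positive. Hence, if the ratios $e_j/e^*_j$ lie in $[c^-,c^+]$ for $m-n\le j<m$, then $e_m/e^*_m$ lies in $[\exp(-s_m)c^-,\exp(s_m)c^+]$. The initial ratios are $\asymp_w1$ by Lemma~\ref{lem:release}, and thus all of them are. With~\eqref{eq:coarse}, this gives $\eps\,\zeta^{N-m_1}\asymp_w1$, i.e.,
\[
(N-m_1)h=\lambda(b-a)+O_w(1).
\]
Plugging this into~\eqref{eq:time} concludes the proof.
\end{proof}

We are now ready for the main result of this section. Note that the \emph{position} of the end of the output pulse has an error that depends on $w$, whereas its \emph{blur} $w_*$ does not. This will keep the blur from accumulating in feedback loops.

\begin{thm}[Pulse stretcher]\label{thm:stretcher}
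For every first-order channel, there are $\mu>1$, $w_*>0$, and numbers $C_w$ for $w>0$, with the following property. Let the clock be started by the step, and let the stretcher be idle at a time from which on $P$ is a $w$-blurred pulse $[a,b]$ with $a\ge0$ and $b-a\ge C_w$. Then there is a time $b'$ with
\[
|b'-a-\mu(b-a)|\le C_w
\]
such that $\St(P)$ remains $0$ before $a-w$ and is $1$ on $[a+C_w,b'-w_*]$. From $b'+w_*$ on, the stretcher is idle and $\St(P)=0$.
\end{thm}
\begin{proof}
Take $b'$ and $w_*$ from Lemma~\ref{lem:resolve}. It only remains to show that $\St(P)=1$ on the stated interval. By Lemmas~\ref{lem:lock} and~\ref{lem:release}, $E$ is as small as we wish on $[a+C_w-D,t_{m_1+1}]$ if $C_w$ is large. Since $X_1\ne Y_1$ implies $|r_1-\xi|\le E$, \eqref{eq:transversal} shows that this happens on a set of measure at most $\gamma/2$ in every subinterval of length at most $D$. Lemma~\ref{lem:resolve} adds at most $\gamma/2$ up to time $b'-w_*$, so Lemma~\ref{lem:bounded} applies.
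\end{proof}

\section{Simulating Counter Machines}
\label{sec:machines}

In this section, we use stretchers to simulate a two-counter machine. Its counters $\nu_1,\nu_2$ are represented by three simultaneous pulses, whose lengths satisfy $\ell_j/\ell_0\approx\mu^{2\nu_j}$. Every step causes an error $O(1)$ in each length, which we never correct. Instead, all lengths at least double in every step, which makes the relative errors summable.

We use machines with a single kind of instruction. It tests whether one of the counters, $\nu_j$, is zero, then adds constants $d_1,d_2\in\{-1,0,1\}$ to the counters, and finally jumps to one of two targets, depending on the result of the test. A target is an instruction or \emph{halt}. We only consider machines that never make a counter negative. By inserting instructions without effect, we can ensure that no instruction jumps to itself, and that every target is reached by at most three jumps, including the start. By Minsky's theorem~\cite{Min67}, it is undecidable whether such a machine halts when started with zero counters. There is also a fixed machine for which it is undecidable whether it halts when started with counters $(\nu,0)$.

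\subsection{Computing with blurred pulses}

We write $P\approx[a,b]$ if $P$ is an $O(1)$-blurred pulse $[a,b]$. In the following three rules, the components are initially idle, and all pulse lengths are at least a sufficiently large constant. A gate outside the clock and the stretchers is called idle at time $t$ if its drive and output are $0$ on $[t-D,t)$.
\begin{enumerate}
\item[P1)] If the drive of a gate is a $w$-blurred pulse $[a,b]$, then its output is a $(w+D)$-blurred pulse $[a,b]$. This follows from Lemma~\ref{lem:bounded}.

\item[P2)] If $P\approx[a,b]$ and $a\ge0$, then $\St(P)\approx[a,a+\mu(b-a)]$. This is Theorem~\ref{thm:stretcher}.

\item[P3)] Let $P$ and $Q$ be $w$-blurred pulses $[a,b]$ and $[a,b']$, with $w=O(1)$. Let $\tilde P$ be the result of passing $P$ through $\lceil2w/\dmin\rceil$ identity gates, and let $P\ominus Q$ be a gate with drive $\tilde P\wedge\neg Q$. Then $\tilde P\approx[a,b]$, and $\tilde P$ is $0$ before $a+w$, by which time $Q$ has risen. Hence $P\ominus Q\approx[b',b]$ if $b-b'$ is large, and $P\ominus Q$ remains $0$ if $b'-b$ is large.
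\end{enumerate}

\subsection{Instruction modules}

Every instruction gets its own \emph{module}, and the position of the three pulses in the circuit serves as the program counter. A jump is a bundle of three wires. For $i\in\{0,1,2\}$, the module contains a gate $P_i$ that computes the OR of the $i$-th wires of its incoming jumps.

Fix an integer $g\ge3$ with $\lambda^2\mu^{g-2}\ge2\mu$, and put $g_0=g$, $g_1=g+2d_1$, and $g_2=g+2d_2$. Table~\ref{tab:module} lists the remaining components, where $\St^{g_i}$ denotes a chain of $g_i$ stretchers, and each Boolean expression is one $\ch$-gate. The wires $P^0_i$ resp.\ $P^1_i$ form the jump taken for a zero resp.\ nonzero counter.

The signals $Q_i$ implement the counter updates. The signals $A_i$ and $B_i$ move the three pulses to a later common starting time, which multiplies each length by the same factor $\lambda^2$. The signal $G$ performs the test, and $Z$ stores its result.

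\begin{table}[t]
\centering
\caption{An instruction module that tests counter $j$, and its response to $P_i\approx[0,\ell_i]$. Herein, $v_i=\mu^{g_i}\ell_i$ and $z=\mu\max_i v_i$.}
\label{tab:module}
\begin{tabular}{lll}
\hline
Signal & Definition & Pulse\\
\hline
$Q_i$ & $\St^{g_i}(P_i)$ & $[0,\,v_i]$\\
$W$ & $\St(Q_0\vee Q_1\vee Q_2)$ & $[0,\,z]$\\
$W'$ & $\St(W)$ & $[0,\,\mu z]$\\
$W''$ & $\St(W')$ & $[0,\,\mu^2z]$\\
$A_i$ & $\St(W\ominus Q_i)$ & $[v_i,\ \mu z-\lambda v_i]$\\
$B_i$ & $\St\bigl(W'\ominus(W\vee A_i)\bigr)$ & $[\mu z-\lambda v_i,\ \mu z+\lambda^2v_i]$\\
$G$ & $P_j\ominus\St(P_0)$ & $[\mu\ell_0,\,\ell_j]$ or none\\
$Z$ & $G\vee(Z\wedge W'')$ & $[\mu\ell_0,\,\mu^2z]$ or none\\
$P^1_i$ & $B_i\wedge\neg W'\wedge Z$ & $[\mu z,\ \mu z+\lambda^2v_i]$ or none\\
$P^0_i$ & $B_i\wedge\neg W'\wedge\neg Z$ & none or $[\mu z,\ \mu z+\lambda^2v_i]$\\
\hline
\end{tabular}
\end{table}

\begin{lem}[Module]\label{lem:module}
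Let $w_0=w_*+2D$. There is a constant $\ell_*$ with the following property. Let a module be idle at time $o-w_0$, where $o\ge0$, and let each $P_i$ be a $w_0$-blurred pulse $[o,o+\ell_i]$ from then on, with $\ell_i\ge\ell_*$. Assume that either $\ell_j\le\mu^{1/2}\ell_0$ (case $c=0$) or $\ell_j\ge\mu^{3/2}\ell_0$ (case $c=1$). Then the wires $P^{1-c}_i$ remain $0$, and each $P^c_i$ is a $(w_*+D)$-blurred pulse $[o',o'+\ell'_i]$, where
\[
o'=o+\mu z+O(1),\qquad \ell'_i=\lambda^2\mu^{g_i}\ell_i+O(1).
\]
The module is idle again from time $o+\mu^2z+O(1)$ on.
\end{lem}
\begin{proof}
We measure times relative to $o$ and verify Table~\ref{tab:module} from top to bottom. The blur in each row, and the length of each delay chain used for $\ominus$, is a constant determined by the previous rows. All pulse lengths and margins that occur are at least a positive constant times $\min_i\ell_i$, and hence large enough if $\ell_*$ is.

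The first four rows follow from P1) and P2). Since $z-v_i\ge\lambda v_i$, P3) gives $W\ominus Q_i\approx[v_i,z]$, so $A_i$ ends at $v_i+\mu(z-v_i)=\mu z-\lambda v_i$. The pulses $W$ and $A_i$ overlap in $[v_i,z]$, whence $W\vee A_i\approx[0,\mu z-\lambda v_i]$. By P3), the stretcher for $B_i$ thus receives the pulse $[\mu z-\lambda v_i,\mu z]$, and $B_i$ ends at $\mu z-\lambda v_i+\mu\lambda v_i=\mu z+\lambda^2v_i$.

Next, $\St(P_0)\approx[0,\mu\ell_0]$. In case $c=0$, P3) shows that $G$ remains $0$, and so does $Z$. In case $c=1$, we get $G\approx[\mu\ell_0,\ell_j]$, which sets $Z$ to $1$ while $W''=1$. By Lemma~\ref{lem:bounded} and induction in steps of $\dmin$, $Z$ keeps this value until $W''$ ends, so $Z\approx[\mu\ell_0,\mu^2z]$. This pulse covers $B_i$ with large margins, since $\mu\ell_0<z<\mu z-\lambda v_i$ and
\[
\mu^2z-(\mu z+\lambda^2v_i)\ge\lambda(\mu^2-\lambda)v_i .
\]
In both cases, the drive of $P^{1-c}_i$ is hence $0$, and the drive of $P^c_i$ is $B_i\wedge\neg W'$.

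Let $o'$ and $o'+\ell'_i$ be the end times $b'$ that Theorem~\ref{thm:stretcher} provides for $W'$ and $B_i$. Both ends have blur $w_*$, and $B_i$ rises while $W'$ is constantly $1$. So $B_i\wedge\neg W'$ is a $w_*$-blurred pulse $[o',o'+\ell'_i]$, and P1) applies. Finally, all pulses have ended by time $\mu^2z+O(1)$.
\end{proof}

\subsection{Undecidability of timing verification}

We can now prove our main result.

\begin{thm}[Universality]\label{thm:main}
Let $\ch$ be any first-order channel. There is an algorithm that turns a two-counter machine $M$ with $|M|$ instructions into a $\ch$-circuit $\mathcal C_M$ with $O(|M|)$ gates, each with at most three inputs, whose response to the step is as follows. If $M$ halts when started with zero counters, then the output is eventually constantly $1$. Otherwise, it is $0$ at all times.
\end{thm}
\begin{proof}
The circuit consists of the clock, the modules, and the following gates. A chain of $L$ identity gates turns $I$ into a signal $\tilde I$ with a single rising transition, at time $U=L\dup(\infty)$. A gate with drive $I\wedge\neg\tilde I$ produces a $D$-blurred pulse $[0,U]$, and feeds all three wires of the jump to the first instruction. A gate $H$ computes the OR of the $0$-th wires of the jumps to \emph{halt}, and the output gate $O$ has the drive $H\vee O$. At rest, all gates outside the clock and the stretchers are $0$. The construction depends on $\ch$ only through finitely many integers, which we build into the algorithm. Among them is $L$, which we choose sufficiently large.

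We claim that, after $s$ steps of $M$, the module of the current instruction satisfies the assumptions of Lemma~\ref{lem:module}, with some starting time $o_s$ and lengths $\ell_i$ such that
\begin{equation}\label{eq:invariant}
\min_i\ell_i\ge2^sU,\qquad \bigl|\log_\mu(\ell_j/\ell_0)-2\nu_j\bigr|\le\tfrac14\quad(j=1,2).
\end{equation}
For $s=0$, this holds with $o_0=0$ and $\ell_i=U$.

Given~\eqref{eq:invariant}, Lemma~\ref{lem:module} applies with $c=0$ if the tested counter is zero, and with $c=1$ otherwise. The pulses hence take the correct jump, and have blur $w_0$ behind the gates $P_i$ of its target. By the choice of $g$, we have $\ell'_i\ge2\mu\ell_i-O(1)\ge2\ell_i$. Moreover,
\[
\log_\mu(\ell'_j/\ell'_0)=\log_\mu(\ell_j/\ell_0)+2d_j+O(2^{-s}/U).
\]
The error terms of all steps add up to $O(1/U)$, which is at most $1/4$ for large $L$.

We still have to check that no module receives new pulses before it is idle again. Let $z_s$ be the value of $z$ in step $s$. The choice of $g$ gives $z_{s+1}\ge\mu^{g-2}\lambda^2z_s-O(1)\ge2\mu z_s-O(1)$, and therefore
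\[
o_{s+2}\ge o_s+2\mu^2z_s-O(1).
\]
The module of step $s$ is idle from $o_s+\mu^2z_s+O(1)$ on, which is earlier than $o_{s+2}-w_0$. Since no instruction jumps to itself, it is not used in step $s+1$. As later inputs cannot affect earlier behavior, Lemma~\ref{lem:module} describes every activation of a module, and the claim follows.

Consequently, $H$ and $O$ remain $0$ if $M$ does not halt. If $M$ halts, then $H$ carries a long pulse, which sets $O$ to $1$ forever.
\end{proof}

\begin{cor}\label{cor:main}
For every first-order channel $\ch$, the following holds.
\begin{enumerate}
\item[(a)] It is undecidable whether the output of a given $\ch$-circuit ever switches in response to the step.
\item[(b)] Among the $\ch$-circuits whose output does switch, the time of the first output transition is not bounded by any computable function of the number of gates.
\item[(c)] If the number $\mu$ in~\eqref{eq:mu} is computable, as it is for exp-channels with rational parameters, then there is a single $\ch$-circuit for which it is undecidable whether an input pulse of a given integer length makes the output switch.
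\item[(d)] If the delay functions of $\ch$ are concave, then it is undecidable whether a given IDM circuit, built from $\ch$ and the channels of one fixed SPF circuit, solves SPF.
\end{enumerate}
\end{cor}
\begin{proof}
Claim (a) is immediate. For (b), note that the output of $\mathcal C_M$ remains $0$ before time $o_s-w_0\ge s$ if $M$ runs for $s\ge1$ steps. A computable bound would hence decide the halting problem.

For (c), let $M$ be a machine with an undecidable halting problem for the counters $(\nu,0)$. A gate $J$ with drive $I\vee J$ turns an input pulse of length $\Delta\ge D$ into a single rising transition, which we use as the step for $\mathcal C_M$. We connect wire $1$ of the initial jump directly to $I$, so that the initial lengths are $(U,\Delta,U)$. Given $\nu$, we can compute an integer $\Delta$ with $|\log_\mu(\Delta/U)-2\nu|\le1/4$, using a fixed rational approximation of $U$. For large $L$, the proof of Theorem~\ref{thm:main} goes through with $\mu^{-1/4}U$ and $1/2$ in place of $U$ and $1/4$ in~\eqref{eq:invariant}, which still suffices for Lemma~\ref{lem:module}. For exp-channels with rational parameters, $T^*$ and $\zeta$ are simple zeros of computable functions, so $\mu$ is computable.

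For (d), recall that the IDM admits a circuit that solves SPF, and that it lets a channel start with a value different from that of its input~\cite{FNNS20}. A constant $1$ followed by a channel with initial value $0$ thus generates a single rising transition. We feed it into $\mathcal C_M$, and take the zero-time OR of $O$ and the output of the SPF circuit. If $M$ does not halt, the result solves SPF. Otherwise, it maps the zero signal to a nonzero signal.
\end{proof}

\section{Verification under Threshold Noise}
\label{sec:noise}

Our stretcher relies on exponentially small voltage differences, so one may hope that modeling noise restores decidability. For other classes of hybrid systems, there are both positive~\cite{Fra99,AB01} and negative~\cite{HR00} results of this kind. In this section, we obtain one of each.

\begin{dfn}[Threshold noise]
In an \emph{$\eta$-execution}, the output of a gate with voltage $x$ and threshold $\xi$ may be any signal that, for $t\ge0$, is $1$ where $x>\xi+\eta$ and $0$ where $x<\xi-\eta$. A circuit is \emph{$\eta$-safe} if its output is constantly $0$ in every $\eta$-execution that starts at rest and has the step as its input. Its \emph{noise margin} is the infimum of all $\eta\ge0$ for which it is not $\eta$-safe.
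\end{dfn}

\subsection{Undecidability at a given noise level}

Noise can certainly derail our simulation. However, a two-rail version of ternary simulation~\cite{Eic65} ensures that it cannot produce a wrong answer.

\begin{thm}\label{thm:noise}
Let $\ch$ be a first-order channel with threshold $\xi$, and let $0<2\eta<\min\{\xi,1-\xi\}$. Let $\ch^-$ and $\ch^+$ be obtained from $\ch$ by moving the threshold to $\xi+\eta$ and $\xi-\eta$, respectively. Then $\eta$-safety is undecidable for circuits of $\ch^-$-gates and $\ch^+$-gates with at most six inputs each. If $\ch$ is an exp-channel with $\xi=1/2$, then $\ch^-$-gates suffice.
\end{thm}
\begin{proof}
We replace every gate $G$ of $\mathcal C_M$ by a $\ch^-$-gate $G^-$ and a $\ch^+$-gate $G^+$ with the same rest value, and put $I^-=I^+=I$. If $G$ applies the function $f$ to the vector $\mathbf s$ of its inputs, then $G^-$ resp.\ $G^+$ computes the minimum resp.\ maximum of $f(\mathbf y)$ over all Boolean vectors with $\mathbf s^-\le\mathbf y\le\mathbf s^+$, and an arbitrary value if there is none. The new output is $O^-$.

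We compare an $\eta$-execution of the new circuit with the noise-free execution of $\mathcal C_M$. Assume that $G^-\le G\le G^+$ for all gates up to time $t$. Then the drives are ordered in the same way, and Lemma~\ref{lem:compare}(a) gives $x^-\le x\le x^+$ for the voltages up to time $t+\dmin$. Where $x<\xi$, we have $x^-<\xi$, which forces $G^-=0$. Where $x>\xi$, we have $x^+>\xi$, which forces $G^+=1$. By right-continuity and induction, $G^-\le G\le G^+$ holds at all times. So the circuit is $\eta$-safe if $M$ does not halt. Conversely, $G^-=G^+=G$ defines an $\eta$-execution, so it is not $\eta$-safe if $M$ halts.

For an exp-channel with $\xi=1/2$, the substitution $x\mapsto1-x$ turns a $\ch^+$-gate into a $\ch^-$-gate with negated drive and output. These negations can be absorbed into the Boolean functions.
\end{proof}

\subsection{Computing noise margins}

The instances just constructed sit at the border between safety and failure. For exp-channels, this is unavoidable, as we show by a finite abstraction in the spirit of~\cite{Fra99,AB01}. The additional difficulty here is that a pure delay may hold arbitrarily many pending transitions.

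\begin{thm}\label{thm:margin}
There is an algorithm that computes the noise margin of a given circuit of exp-channel gates to any given precision. The gates may have individual rational parameters $\dmin$, $\tau$, and $\xi$. In particular, $\eta$-safety can be decided for rational $\eta$ whenever the noise margin differs from $\eta$.
\end{thm}
\begin{proof}
Let the circuit have $N$ gates, and let $\eta\ge0$ and $\eps>0$ be rational. We divide time into blocks whose length $\rho<1$ divides all pure delays, and every block into $\lceil2^{N+2}/\rho\rceil$ equal slots. The voltage of a gate with drive $u$ is
\begin{equation}\label{eq:convolution}
x(t)=\int_{-\infty}^t\tau^{-1}e^{-(t-s)/\tau}\,u(s-\dmin)\,ds .
\end{equation}

Consider an $\eta$-execution. In each block, the vector of all gate outputs takes at most $2^N$ values. We replace it by one that is constant on slots and takes exactly the same values, by giving each value one slot and distributing the remaining slots proportionally. This changes the durations by at most $\rho^2$ in total, and hence the integral of each drive over the block by at most $\rho^2$. The kernel in~\eqref{eq:convolution} is monotone, bounded by $1/\tau$, and has integral $1$. Every voltage thus changes by at most $\rho(1+3/\tau)$, uniformly in $t$. Moreover, a voltage varies by at most $\rho/\tau$ within a block. We choose $\rho$ such that $\rho(1+4/\tau)\le\eps$ for all gates. The new signals then form an $(\eta+\eps)$-execution, whose output takes the value $1$ if the original one does.

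By~\eqref{eq:convolution}, we can compute a number $L$ such that, for signals that are constant on slots, the preceding $L$ slots determine rational estimates $\hat x$ of all voltages during the next slot, with error at most $\eps$. Consider the finite graph whose vertices are the possible values of the input and the gate outputs in $L$ consecutive slots. An edge drops the oldest slot and appends one in which $I=1$, and in which a gate has the output $1$ if $\hat x>\xi+\eta+2\eps$ and the output $0$ if $\hat x<\xi-\eta-2\eps$. Every $(\eta+\eps)$-execution that is constant on slots is a path from the rest state. Conversely, every vertex has a successor, and every infinite path from the rest state is an $(\eta+3\eps)$-execution.

Hence the noise margin is at most $\eta+3\eps$ if some path appends a slot with $O=1$, and at least $\eta$ otherwise. Since it lies in $[0,1]$, running this test for $\eta=0,\eps,2\eps,\dots$ determines it up to $4\eps$.
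\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We proved that every first-order channel, combined with zero-time Boolean gates, supports universal computation. Within this class, no choice of switching waveforms, threshold, or pure delay makes exact verification over unbounded time decidable. The cause is the gradual settling and resolution of metastability, which is the very behavior that faithful models are meant to reproduce. Threshold noise does not remove the obstacle by itself. For exp-channels, however, noise margins can be approximated, which gives verification tools an attainable goal.

Our construction uses multiplexers whose dynamics do not depend on the selected input. It therefore does not cover circuits built solely from one of the CMOS \texttt{NOR} gate models of~\cite{FFNSD24}. Decidability remains open for these circuits, and also for the model of~\cite{FMNNS18}, where noise acts on the delays rather than on the thresholds.

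\end{document}
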